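\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vol}{\operatorname{vol}}

\title{Unsupervised Object Detection\\with Sharp Guarantees for Every Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder can be made to locate objects by passing its latent variables to the decoder as Gaussian heatmaps. The existing guarantee for this method, due to Longa and Henriques, uses an equivariant encoder, distinct objects and reconstruction at exactly the right positions, and it contains a random term for the Gaussians. We prove a guarantee that holds for every encoder and allows identical objects, crowded scenes and a small reconstruction error. For $n$ objects of size $s_o$, Gaussians of width $\sigma$, and an $L$-Lipschitz decoder with receptive field size $s_\phi$, the worst-case root-mean-square position error is $(s_\phi-s_o)/2+\sigma\sqrt{2\log L}+O(1)$. For the worst single object, $\log L$ becomes $n\log L$. For square objects our upper and lower bounds are asymptotically five pixels apart. For well-separated objects we also obtain exact masks and positions from as few as three images, at any reconstruction error below half the contrast.
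\end{abstract}

\section{Introduction}

Unsupervised object detection aims to find the objects in a collection of images without labels. In this setting the reconstruction error can be measured but the position error cannot, so it is important to know when the first controls the second.

Longa and Henriques \cite{longa} study this question for an autoencoder made of a convolutional neural network (CNN), a soft argmax, a Gaussian renderer and a second CNN. They assume that objects are reconstructed in place, that every object is seen in two or more positions, and that no image contains identical objects. Their Theorem 4.1 bounds the position error, up to a permutation, by
\begin{equation}\label{eq:old}
\min\Big(\frac{s_\psi+s_o}{2}-1,\ \frac{s_\phi-s_o}{2}+\Delta_G\Big),\qquad \Delta_G\sim\mathcal N(0,\sigma^2),
\end{equation}
where $s_\psi,s_\phi$ are the encoder and decoder receptive field (RF) sizes and $s_o$ is the object size. The argument treats the soft argmax as exactly equivariant and treats each latent variable as following one object. It also leaves open how far into the tail of a Gaussian the decoder can read. These points matter: without further hypotheses the error can be arbitrarily large (sec.~\ref{sec:examples}).

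In this work we determine the worst-case error. We use only two properties of the decoder, its RF size and its Lipschitz constant, and nothing about the encoder (sec.~\ref{sec:method}). From these we derive a one-to-one matching between latent variables and objects, together with upper and lower bounds on its error (sec.~\ref{sec:theory}). We then examine the hypotheses through examples (sec.~\ref{sec:examples}) and draw consequences for network design (sec.~\ref{sec:discussion}).

We make three contributions:
\begin{enumerate}
\item An error bound for arbitrary encoders and approximate reconstruction, which covers identical, nearby and partly occluded objects and replaces $\Delta_G$ by an explicit number.
\item A matching lower bound. Up to a few pixels, the errors in excess of $(s_\phi-s_o)/2$ can fill the Euclidean ball of radius $\sigma\sqrt{2n\log L}$, and no more.
\item For separated objects, a deterministic form of eq.~\ref{eq:old} and a label-free readout with zero position error, with optimal thresholds on reconstruction error and data diversity.
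\end{enumerate}

\section{Related Work}

\paragraph{Object Detection.}
The Gaussian heatmap bottleneck comes from Jakab et al.\ \cite{jakab}. Our starting point is \cite{longa}, where both geometric terms of eq.~\ref{eq:old} were introduced, and we know of no later improvement of that bound. Chen et al.\ \cite{chen} observed empirically that a keypoint autoencoder can hide information in its keypoint coordinates. Our lower bound uses this effect, and our upper bound limits the harm it can do.

\paragraph{Identifiability in Representation Learning.}
Brady et al.\ \cite{brady} identify object slots when the encoder is a diffeomorphism and each decoded pixel depends on at most one slot. Related results use additive decoders \cite{additive} or mechanistic independence \cite{matthes}. These identify a slot up to an invertible map, which does not bound an error in pixels. Nelson et al.\ \cite{nelson} obtain near-identifiability up to rigid maps for bi-Lipschitz decoders. Our decoders need not be injective or additive, and every pixel may depend on every slot. We borrow from \cite{brady} the idea that a tight bottleneck has no room to describe an object twice. Our use of assignment duality is a weighted form of the fact that the support of an invertible matrix contains a permutation, which was used for identifiability in \cite{sparsity}.

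\section{Method}\label{sec:method}

This section fixes the networks and the data. Throughout, $\|\cdot\|$ is the maximum norm, $\|\cdot\|_F$ is its restriction to a pixel set $F$, $t_+=\max(t,0)$, and logarithms are natural.

\paragraph{From Images to Latent Variables.}
Images are defined on a finite grid $\Lambda\subset\mathbb Z^2$ and contain $n$ objects. An \emph{encoder} is any map from images to codes $z=(z_1,\dots,z_n)\in(\mathbb R^2)^n$. It need not be local, equivariant or continuous.

\paragraph{From Latent Variables to Images.}
The $k$-th heatmap is $q\mapsto g(q-z_k)$, where $g(y)=\exp(-|y|_2^2/2\sigma^2)$. Let $s_\phi=2b+1\ge s_o\ge1$. A \emph{decoder} computes $\hat x[p]=\phi_p(\mathrm{patch}_p)$, where $\mathrm{patch}_p$ lists the values of all heatmaps at the pixels $q$ with $\|q-p\|\le b$. Each $\phi_p$ is $L$-Lipschitz. The dependence on $p$ is arbitrary, which accounts for positional encodings. Every trained decoder of \cite{longa} has this form, with the normalisation of the Gaussian absorbed into $L$.

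\paragraph{Scenes.}
A \emph{cell} is a family of images $x(u)$ in which the position $u_i$ of object $i$ ranges over an axis-parallel unit square $Q_i$ with centre $c_i$. The vector $u=(u_1,\dots,u_n)$ has a density bounded by $\kappa^{2n}$. We prove our main bound for one cell, and averaging extends it to any mixture of cells with the same constants. Thus only the sub-pixel positions need to be random. The layout, appearance, depth order and background may vary arbitrarily between cells.

\paragraph{Visibility.}
Define the \emph{box} of object $i$, assumed to lie in $\Lambda$, and its four \emph{rims} of depth $w\ge1$ by
\[
P_i=\{p\in\mathbb Z^2:\|p-c_i\|\le s_o/2+1\},\qquad
P_{i,e}=\{p\in P_i:\langle p-c_i,e\rangle\ge s_o/2-w\},
\]
for $e\in\{\pm e_1,\pm e_2\}$. Fix $\gamma>0$. A pixel set $F$ \emph{locates} object $i$ if
\begin{equation}\label{eq:locate}
\|x(u)-x(u')\|_F\ge\gamma\|u_i-u_i'\|\quad\text{for all $u,u'$ in the cell.}
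\end{equation}
In words, any motion of the object shows in $F$. An unobstructed rim locates a white square on black with $w=\gamma=1$. Appendix \ref{app:shapes} proves this and treats general shapes. If a single rim locates an object, so does its box.

\section{Theoretical Results}\label{sec:theory}

We first state the error bound (thm.~\ref{thm:main}) and its converse (thm.~\ref{thm:sharp}). We then read off the dependence on $L$, $n$ and the loss, and finish with exact recovery for separated objects (thm.~\ref{thm:sep}).

\begin{theorem}[Error Bound]\label{thm:main}
Consider a cell, any encoder, and an $L$-Lipschitz decoder. For $\delta\in(0,1)$ put
\[
K=\frac{1200\,n^{7/2}\kappa\,(s_\phi+\sigma)(1+1/\sigma)}{\gamma},\quad
\ell=\max\{1,\log(KL\delta^{-1/(2n)})\},\quad
\tau=\ell+\tfrac32\log(3\ell).
\]
Suppose that one of the following holds, and define $R,\eta$ accordingly.
\begin{enumerate}
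\item[(a)] Every object is located by each of its rims: $R=\frac{s_\phi-s_o}{2}+w+1$ and $\eta=Le^{-4n^2\tau^2}$.
\item[(b)] Every object is located by its box: $R=\frac{s_\phi+s_o}{2}+2$ and $\eta=Le^{-n\tau}$.
\end{enumerate}
Then, outside a set of scenes of probability at most $\delta$, every scene with $\|\hat x-x\|\le\eta$ has a permutation $\pi$ such that
\begin{equation}\label{eq:main}
\frac1n\sum_{i=1}^n\big(\|z_{\pi(i)}-u_i\|-R\big)_+^2\le2\sigma^2\tau .
\end{equation}
\end{theorem}

The proof is in appendix \ref{app:main}. The bound does not depend on the image size, and $\sigma\sqrt{2\tau}=\sigma\sqrt{2\log L}+o(1)$ as $L\to\infty$. The idea is to compare volumes. A latent variable at distance $R+d$ from an object can move that object at a rate of about $Le^{-d^2/2\sigma^2}$ at most. The scenes and the codes both have dimension $2n$, so the codes can only cover the scenes if the product of these rates along some matching is not too small. Taking logarithms gives eq.~\ref{eq:main}. The smaller radius in (a) arises because a latent variable that moves an object must also move its farthest rim.

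\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $n$, $\sigma$, an integer $s_o\ge2$ and an odd $s_\phi\ge s_o$. There is a cell of $n$ identical disjoint squares satisfying case (a) above with $\kappa=\gamma=w=1$, and a constant $C=C(n,s_o,\sigma)$, such that the following hold for all $L\ge C$.
\begin{enumerate}
\item[(i)] Let $t_1,\dots,t_n\ge0$ satisfy $\frac1n\sum_kt_k^2\le2\sigma^2\log(L/C)$. Some encoder and $L$-Lipschitz decoder reconstruct every scene exactly, while
\[
\|z_k-u_i\|\ge\frac{s_\phi-s_o}{2}+t_k-3\quad\text{for all $i,k$ and all scenes.}
\]
\item[(ii)] Some encoder and $L$-Lipschitz decoder reconstruct every scene to within $2(C/L)^{n-1}$, while $z_n$ is arbitrarily far from all objects.
\end{enumerate}
\end{theorem}

The construction is in appendix \ref{app:sharp}. Latent variables close to the objects store the leading digits of other objects' positions, which frees the remaining variables to drift into the tails. Part (ii) shows that the tolerance in thm.~\ref{thm:main}(b), which has order $L^{1-n}(\log L)^{-3n/2}$, is optimal in $L$ up to the logarithmic factor.

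\begin{corollary}[Error Bound vs.\ Lipschitz Constant and Object Count]
For the cell of thm.~\ref{thm:sharp} and fixed $\delta$, the smallest bounds that hold with probability $1-\delta$ for all exactly reconstructing pairs of an encoder and an $L$-Lipschitz decoder are
\[
\Delta_{\rm rms}=\frac{s_\phi-s_o}{2}+\sigma\sqrt{2\log L}+r_1,\qquad
\Delta_{\max}=\frac{s_\phi-s_o}{2}+\sigma\sqrt{2n\log L}+r_2,
\]
for the root-mean-square and the largest position error under the best permutation. Here $-3-o(1)\le r_1,r_2\le2+o(1)$ as $L\to\infty$.
\end{corollary}

The upper bounds follow from eq.~\ref{eq:main}, by Minkowski's inequality and by keeping a single term respectively. For the lower bounds, take all $t_k$ equal, or all but one zero, in thm.~\ref{thm:sharp}(i). So to leading order the number of objects does not affect the typical error, but the whole allowance can be spent on one object.

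\begin{corollary}[Error Bound vs.\ Reconstruction Loss]
In thm.~\ref{thm:main}, let $\mathcal L=\mathbb E|\hat x-x|_2^2$. Then eq.~\ref{eq:main} holds for some $\pi$ with probability at least $1-\delta-\mathcal L/\eta^2$.
\end{corollary}

This is Markov's inequality. When objects are far apart they cannot share latent variables, and a much stronger statement holds, even for a finite dataset.

\begin{theorem}[Exact Recovery of Separated Objects]\label{thm:sep}
Consider a dataset with a fixed background $x_0$. In each image, object $i$ is a pixel set $O_i$ whose bounding box has $s_o\times s_o$ pixels and centre $u_i$. Suppose $\|x[p]-x_0[p]\|\ge\gamma$ on the objects and $x=x_0$ elsewhere. Take any encoder, an $L$-Lipschitz decoder and $0\le\eta<\gamma/2$, and put
\[
\Delta_G=\sigma\sqrt{2\Big(\log\frac{2L}{\gamma-2\eta}\Big)_+},\qquad r=b+\Delta_G .
\]
Assume that (1) $\|\hat x-x\|\le\eta$ for every image, (2) objects in the same image are more than $2r$ apart, and (3) every axis-parallel square of side $6r$ meets, on average, fewer than $1/2$ objects per image. Then every image has a permutation $\pi$ such that, for all $i$,
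\begin{gather}
\|z_{\pi(i)}-u_i\|\le\frac{s_\phi-s_o}{2}+\Delta_G,\label{eq:sep}\\
O_i=\{p:\|p-z_{\pi(i)}\|\le r,\ \|x[p]-x_\emptyset[p]\|>\gamma/2\},\label{eq:mask}
\end{gather}
where $x_\emptyset$ is the output of the decoder on all-zero heatmaps.

Suppose further that $x_0$ is constant, and that each $z_k$ is the unique maximiser over $\mathbb Z^2$ of a CNN output with RF size $s_\psi$, computed on the image padded with background. Then also $\|z_{\pi(i)}-u_i\|\le(s_\psi+s_o)/2-1$.
\end{theorem}

Appendix \ref{app:sep} gives the proof. Its main step shows that the decoder cannot have memorised any object, so that $x_\emptyset$ is accurate enough for background subtraction. Eq.~\ref{eq:mask} then gives each mask, and hence each $u_i$, with \emph{zero} error. The last statement recovers eq.~\ref{eq:old} for the hard argmax, with a deterministic $\Delta_G$. The objects may be identical and may change appearance between images. Three images satisfy (3) if their $3n$ objects are pairwise more than $6r$ apart.

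\section{Examples}\label{sec:examples}

The first two examples satisfy the three assumptions of \cite{longa} and violate eq.~\ref{eq:old}. They explain why our hypotheses differ from those. Each example uses one white square of odd side $s_o<s_\phi$.

\paragraph{Position Error vs.\ Soft Argmax.}
Place the square on black at each integer position $\|u\|\le U$, in a grid $\{-N,\dots,N\}^2$ with $N\ge U+s_o+s_\phi$. Use the $1\times1$ convolution $\psi(x)=\lambda x$. The standard soft argmax at any temperature $\Theta>0$ gives
\[
z=\frac{\sum_pp\,e^{\lambda x[p]/\Theta}}{\sum_pe^{\lambda x[p]/\Theta}}=\theta u,\qquad
\theta=\frac{s_o^2(e^{\lambda/\Theta}-1)}{|\Lambda|+s_o^2(e^{\lambda/\Theta}-1)},
\]
and every $\theta\in(0,1)$ occurs for some $\lambda>0$.

First take $\theta=1/2$. Distinct images have distinct patches at every pixel (lemma \ref{lem:read}), so a ReLU network with injective positional encodings can fit this finite dataset exactly. The error reaches $U/2$. Hence no bound can depend only on $s_\psi,s_\phi,s_o,\sigma$.

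Next take $U\ge s_\phi$ and $\theta=1-(s_\phi-s_o)/(2U)$. Every white pixel $p$ now satisfies $\|p-z\|\le b$, so its patch contains a $2\times2$ block of values at least $e^{-1/\sigma^2}$. Distinct codes are at least $1/2$ apart. Lemma \ref{lem:read} and Lipschitz extension give an exact decoder whose $L$ depends only on $\sigma$. The error reaches $(s_\phi-s_o)/2$, whereas the encoder term of eq.~\ref{eq:old} is $(s_o-1)/2$. So that term cannot be kept for the soft argmax, even with bounded $L$.

\paragraph{Position Error vs.\ Number of Positions.}
Take a grey background with black pixels at two distant points $v,v'$, and two images with the square centred at $v$ and at $v'$. The hard argmax of $-x$ is the uncovered black pixel, where the square is absent. On the square around $v$, let the decoder output background if the heatmap at $v$ equals $1$, and white if it is at most $1/2$, interpolating linearly. Do the same at $v'$. This reconstructs both images with $L=2$, and the error is $\|v-v'\|$. The largest average in assumption (3) of thm.~\ref{thm:sep} is exactly $1/2$, so that threshold is optimal.

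\paragraph{Position Error vs.\ Contrast.}
A constant mid-grey output reconstructs white squares on black to within $\gamma/2$ and ignores $z$. So the condition $\eta<\gamma/2$ in thm.~\ref{thm:sep} is optimal too.

\section{Discussion}\label{sec:discussion}

The results suggest three design rules.
\begin{enumerate}
\item The encoder can be chosen freely, for example as a pretrained transformer. The guarantee comes from the decoder, whose RF should barely contain an object, as recommended in \cite{longa}.
\item The Lipschitz constant should be controlled along with $\sigma$. Decoders in \cite{longa} were seen to read about four standard deviations into the tail. In thm.~\ref{thm:sep} this corresponds to $2L/(\gamma-2\eta)=e^8$.
\item For separated objects, one extra decoder pass removes the position error entirely (eq.~\ref{eq:mask}).
\end{enumerate}

Several limitations remain. The number of latent points must equal the number of objects, and the permutation may depend on the image, as it must for arbitrary encoders. The tolerances in thm.~\ref{thm:main} are very small. This is unavoidable in case (b), but we do not know the best tolerance in case (a). The encoders in thm.~\ref{thm:sharp} are not CNNs, so restricted encoder classes may admit smaller bounds. We do not analyse training and report no experiments.

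\section{Conclusion}

A local Lipschitz decoder is enough to tie Gaussian latent variables to objects, whatever the encoder. We determined the resulting worst-case position error up to a constant number of pixels, including its dependence on the Lipschitz constant and the number of objects. For separated objects, the trained network also yields the exact masks and positions.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Egerv\'ary's duality theorem (see \cite{kuhn}). If $(a_{ik})$ is a square integer matrix and $\pi$ minimises $\sum_ia_{i\pi(i)}$, then there are integers $\alpha_i,\beta_k$ with $\alpha_i-\beta_k\le a_{ik}$ for all $i,k$, with equality when $k=\pi(i)$. We also need a version of the standard argument of deleting vertices of low degree.

\begin{lemma}\label{lem:grid}
Let $S\subseteq\{1,\dots,H\}^n$, and join two points of $S$ if they differ in one coordinate. All but at most $H^n/2$ points of $S$ can be covered by at most $(2n)^n$ balls of radius $2n$ in this graph.
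\end{lemma}

\begin{proof}
While some axis-parallel line contains at least one but fewer than $H/(2n)$ remaining points, delete those points. Each of the $nH^{n-1}$ lines is used at most once, so at most $H^n/2$ points are deleted.

From a remaining point, choose new values for coordinates $1,\dots,n$ in turn, always staying among the remaining points and allowing a value to be kept. Each step has at least $H/(2n)$ choices, and different sequences of choices have different endpoints. So the ball of radius $n$ about this point has at least $(H/2n)^n$ elements. A maximal disjoint family of such balls has at most $(2n)^n$ members. Doubling their radii covers all remaining points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $f(z)$ for the image decoded from $z$. Call $u$ \emph{bad} if its code satisfies $\|f(z)-x(u)\|\le\eta$ and eq.~\ref{eq:main} fails for every $\pi$. We cover the bad scenes by finitely many boxes of small total volume. Note that $\tau\ge1$ and $R\ge2$.

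\paragraph{Step 1: Confining the codes.}
Pixels in $P_i$ read the heatmaps only within distance $(s_\phi+s_o+1)/2$ of $c_i$. Let $V$ be the set of points within distance $(s_\phi+s_o+1)/2+3\sigma n\tau$ of some $c_i$. A Gaussian centred outside $V$ is at most $e^{-9n^2\tau^2/2}\le\eta/L$ at all these samples.

Fix $y_*\notin V$ at distance more than $R+\sigma\sqrt{2n\tau}$ from every $Q_i$. In the code of each bad scene, replace every $z_k\notin V$ by $y_*$. From now on ``code'' means this modified code. Eq.~\ref{eq:main} still fails for every $\pi$, and
\begin{equation}\label{eq:rec}
\|f(z)-x(u)\|_{P_i}\le2\eta\quad\text{for all }i.
\end{equation}
The set $V\cup\{y_*\}$ is covered by at most $n(s_\phi+s_o+3+6\sigma n\tau)^2$ axis-parallel unit squares. Hence the codes lie in at most
\begin{equation}\label{eq:count}
\big(6n^{3/2}\tau(s_\phi+\sigma)\big)^{2n}
\end{equation}
products $Z=Z_1\times\dots\times Z_n$ of unit squares. Fix a product $Z$ containing the code of a bad scene, and let $E$ be the set of bad scenes coded in $Z$. With $M=2L\sqrt{n\tau}\,(1+1/\sigma)\ge2L$, we will cover $E$ by boxes of total volume at most
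\begin{equation}\label{eq:goal}
\big(100\,n^{3/2}Me^{-\tau}/\gamma\big)^{2n}.
\end{equation}
This suffices, since the product of (\ref{eq:count}), (\ref{eq:goal}) and $\kappa^{2n}$ is $(KL\tau^{3/2}e^{-\tau})^{2n}$. As $\tau\le3\ell$, that is at most $(KLe^{-\ell})^{2n}\le\delta$.

\paragraph{Step 2: Sensitivities.}
Let $D_{ik}$ be the distance from $c_i$ to $Z_k$, and put
\[
d_{ik}=\min\big\{(D_{ik}-R+\tfrac32)_+,\ \sigma\sqrt{2n\tau}\big\},\qquad
a_{ik}=\Big\lfloor\frac{d_{ik}^2}{2\sigma^2\log2}\Big\rfloor,\qquad
m=\Big\lfloor\frac{n\tau}{\log2}\Big\rfloor .
\]
Then $0\le a_{ik}\le m$ and $m\ge1$. A scene in $E$ has $\|z_k-u_i\|\le D_{ik}+3/2$, so $\sum_id_{i\pi(i)}^2\ge2\sigma^2n\tau$ for every $\pi$. Therefore $\nu=\min_\pi\sum_ia_{i\pi(i)}$ is at least $n\tau/\log2-n$, and
\begin{equation}\label{eq:nu}
\max(4^{-\nu},4^{-m})\le(2e^{-\tau})^{2n}.
\end{equation}

For each $i,k$ we choose a set $F_{ik}\subseteq P_i$ that locates object $i$ and whose pixels read only samples at distance at least $d_{ik}$ from $Z_k$. In case (b), take $F_{ik}=P_i$. This works because $R-3/2=(s_\phi+s_o+1)/2$. In case (a), any rim works if $d_{ik}=0$. Otherwise $D_{ik}>0$, and some $e\in\{\pm e_1,\pm e_2\}$ has $\langle c_i-y,e\rangle\ge D_{ik}$ for all $y\in Z_k$. Take $F_{ik}=P_{i,e}$. Its samples $q$ satisfy $\langle q-c_i,e\rangle\ge s_o/2-w-b=3/2-R$, as required.

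For such a sample $q$, the Lipschitz constant of $y\mapsto g(q-y)$ on $Z_k$ is at most
\[
\sup_{t\ge d_{ik}}\frac{\sqrt2\,t}{\sigma^2}e^{-t^2/2\sigma^2}
\le\frac{\sqrt2}{\sigma}\max\Big(1,\frac{d_{ik}}\sigma\Big)e^{-d_{ik}^2/2\sigma^2}\le\frac ML\,2^{-a_{ik}}.
\]
The same calculation over all $t\ge0$ shows that $f$ is $M$-Lipschitz. For $z,z'\in Z$ we obtain
\begin{align}
\|f(z)-f(z')\|_{P_i}&\le M\max_k2^{-a_{ik}}\|z_k-z_k'\|&&\text{in case (b)},\label{eq:sensb}\\
\|f(z)-f(z')\|_{F_{ik}}&\le M2^{-a_{ik}}\|z_k-z'_k\|&&\text{in case (a), if $z_l=z'_l$ for all $l\ne k$}.\label{eq:sensa}
\end{align}

\paragraph{Step 3: Choosing scales.}
Apply duality to $(a_{ik})$, and shift all $\alpha_i,\beta_k$ by the same integer so that $\min_k\beta_k=0$. A column with $\beta_k=0$ shows that $\alpha_i\le m$. Equality along the optimal permutation gives $\alpha_i\ge\beta_{\pi(i)}$. Hence
\[
0\le\alpha_i,\beta_k\le m,\qquad a_{ik}+\beta_k\ge\alpha_i,\qquad\sum_i\alpha_i-\sum_k\beta_k=\nu .
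\]
Put $h_j=2^{-mj}$. Divide each $Z_k$ into a grid of squares of side $h_j2^{-\beta_k}$, and call a product of such squares a \emph{level-$j$ box}. It has volume $h_j^{2n}4^{-\sum\beta_k}$.

\paragraph{Step 4: Case (b).}
Here $2\eta\le M2^{-m}$. If $u,u'\in E$ are coded in the same level-$0$ box, eqs.~\ref{eq:locate}, \ref{eq:rec} and \ref{eq:sensb} give
\[
\gamma\|u_i-u_i'\|\le4\eta+M\max_k2^{-a_{ik}-\beta_k}\le3M2^{-\alpha_i}.
\]
So these scenes lie in a box of volume $(3M/\gamma)^{2n}4^{-\sum\alpha_i}$. Summing over the $4^{\sum\beta_k}$ level-$0$ boxes gives $(3M/\gamma)^{2n}4^{-\nu}$. By eq.~\ref{eq:nu} this is at most (\ref{eq:goal}).

\paragraph{Step 5: Case (a).}
Eq.~\ref{eq:sensa} only lets us change one latent variable at a time, so we connect codes using lemma \ref{lem:grid}. Since $m(2m+1)\log2\le4n^2\tau^2$, we have $2\eta\le Mh_{2m+1}$.

Declare all level-$0$ boxes \emph{active}. For $j=0,\dots,2m-1$, process each active level-$j$ box $B$ as follows. Its level-$(j+1)$ children form a grid $\{1,\dots,4^m\}^n$, with one coordinate for each latent variable. Let $S$ be the set of children containing the code of a scene in $E$.

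Suppose that $u,u'\in E$ are coded in children that agree outside coordinate $k$, and let $y,y'$ be the centres of these children. By eq.~\ref{eq:rec}, $\|f(y)-x(u)\|_{P_i}\le2\eta+Mh_{j+1}\le2Mh_{j+1}$, and likewise for $y',u'$. Apply eq.~\ref{eq:sensa} to $y,y'$ and eq.~\ref{eq:locate} on $F_{ik}$. For every $i$ this gives
\begin{equation}\label{eq:edge}
\gamma\|u_i-u'_i\|\le4Mh_{j+1}+Mh_j2^{-a_{ik}-\beta_k}\le5Mh_j2^{-\alpha_i}.
\end{equation}

Now apply lemma \ref{lem:grid} to $S$. Summing eq.~\ref{eq:edge} along paths of at most $2n$ steps shows that, for the scenes coded in any one ball, $u_i$ lies in a square of side $20nMh_j2^{-\alpha_i}/\gamma$. The scenes coded in all the balls are therefore covered by boxes of total volume at most
\[
(2n)^n(20nM/\gamma)^{2n}\,4^{-\nu}\vol(B).
\]
Declare the uncovered members of $S$ active. They fill at most half of $B$. By induction, the active level-$j$ boxes have total volume at most $2^{-j}$.

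The scenes not yet covered are coded in active level-$2m$ boxes, whose total volume is at most $4^{-m}$. As $\beta_k\le m$, these boxes are tiled by cubes of side $h_{2m+1}$. Two scenes coded in the same cube satisfy $\gamma\|u-u'\|\le4\eta+Mh_{2m+1}\le3Mh_{2m+1}$. Altogether $E$ is covered by boxes of total volume at most
\[
2(2n)^n(20nM/\gamma)^{2n}4^{-\nu}+(3M/\gamma)^{2n}4^{-m}
\le3(2n)^n(40nMe^{-\tau}/\gamma)^{2n},
\]
by eq.~\ref{eq:nu}. Since $40\sqrt6<100$, this is at most (\ref{eq:goal}).
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We use McShane's theorem \cite{mcshane}: a real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space.

\begin{lemma}\label{lem:read}
Suppose $g(\cdot-y)\ge\mu>0$ at the three pixels $q,q+e_1,q+e_2$. For any $y'$, the largest difference $\varepsilon$ between $g(\cdot-y)$ and $g(\cdot-y')$ on these pixels satisfies
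$\varepsilon\ge\mu\min\{1/2,\ \|y-y'\|/(4\sigma^2)\}$.
\end{lemma}

\begin{proof}
If $\varepsilon\le\mu/2$, the logarithms of corresponding values differ by at most $2\varepsilon/\mu$. Since $\log g(q+e_j-y)-\log g(q-y)=(y_j-q_j-\frac12)/\sigma^2$, we get $|y_j-y_j'|\le4\sigma^2\varepsilon/\mu$ for $j=1,2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take white squares on black in a sufficiently large image, with $c_i=(s_o/2,\ s_o/2+i(s_o+3))$. Let the $u_i$ be independent and uniform on $c_i+[-\frac12,\frac12)^2$. The value of a pixel is the area of it that is covered, which is a $2$-Lipschitz function of $u$. The boxes $P_i$ are disjoint, so lemma \ref{lem:shapes} gives $w=\gamma=1$. Pixels farther than $s_o/2$ from every $c_i$ are always black, and there we set $\phi_p=0$.

\paragraph{Placing the codes.}
We will choose
\[
z_k\in c_k-\rho_ke_1+[0,1)^2,\qquad\rho_k=\frac{s_\phi-s_o}{2}+t_k-\frac32 .
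\]
Comparing first coordinates gives $\|z_k-u_i\|\ge\rho_k-3/2$, which is the bound claimed in (i).

Let $p$ be within $s_o/2$ of some $c_i$. The leftmost column of its patch is at most $t_k-1$ to the right of $z_k$, and the rightmost column is at most $3$ to the left of $z_k$. So the patch contains a $2\times2$ block within horizontal distance $\max(t_k,4)$ and vertical distance $n(s_o+3)$ of $z_k$. By lemma \ref{lem:read} there is $C=C(n,s_o,\sigma)$ such that, for any two such codes and every $k$,
\begin{equation}\label{eq:gain}
L\,\|\mathrm{patch}_p(z)-\mathrm{patch}_p(z')\|\ge4\lambda_k\|z_k-z_k'\|,\qquad
\lambda_k=\frac{2L}{C}e^{-t_k^2/2\sigma^2}.
\end{equation}

\paragraph{The encoder.}
Set $(A_k,B_k)=(1,\lfloor\lambda_k\rfloor)$ if $\lambda_k\ge1$, and $(A_k,B_k)=(\lceil1/\lambda_k\rceil,1)$ otherwise. Then $\lambda_k/2\le B_k/A_k\le\lambda_k$. The hypothesis on the $t_k$ says that $\prod_k(\lambda_k/2)\ge1$, so there is an injection
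\[
\iota:\prod_k\{0,\dots,A_k-1\}^2\to\prod_k\{0,\dots,B_k-1\}^2 .
\]
Write $u_k=c_k-(\frac12,\frac12)+(\xi_k+y_k)/A_k$ with $\xi_k\in\{0,\dots,A_k-1\}^2$ and $y_k\in[0,1)^2$. With $\zeta=\iota(\xi)$, define
\[
z_k=c_k-\rho_ke_1+\frac{2\zeta_k+y_k}{2B_k}.
\]
This is a function of the image, because the image determines $u$.

\paragraph{The decoder.}
Consider two scenes $u,u'$. If $\xi\ne\xi'$, then $\zeta_k\ne\zeta_k'$ for some $k$. For that $k$ we have $2\le B_k\le\lambda_k$ and $\|z_k-z'_k\|\ge1/(2B_k)$. So the right side of eq.~\ref{eq:gain} is at least $2$, which exceeds any pixel difference. If $\xi=\xi'$, then
\[
\|x(u)-x(u')\|\le2\|u-u'\|=\max_k\frac{4B_k}{A_k}\|z_k-z'_k\|\le\max_k4\lambda_k\|z_k-z_k'\| .
\]
By eq.~\ref{eq:gain}, $x(u)[p]$ is therefore a well-defined $L$-Lipschitz function of the patch at $p$. Let $\phi_p$ be its extension. This proves (i).

For (ii), take $t_k=0$, $A_k=1$ and $B_k=\lfloor2L/C\rfloor\ge L/C$ for $k<n$, and take $A_n=\prod_{k<n}B_k$ and $B_n=1$. Define $z_1,\dots,z_{n-1}$ as above. The same two cases show that each pixel of the scene with $y_n$ replaced by $0$ is an $L$-Lipschitz function of the patch of the first $n-1$ heatmaps. Let the decoder output that scene. Its error is at most $2/A_n\le2(C/L)^{n-1}$, and $z_n$ is unused.
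\end{proof}

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

\begin{proof}
Call $\{y:\|y-z_k\|\le r\}$ the \emph{window} of $z_k$. If a pixel $p$ is outside all windows, every entry of its patch is less than $(\gamma/2-\eta)/L$. By (1), $\|x[p]-x_\emptyset[p]\|<\gamma/2$ at such a pixel. Put
\[
G=\{p:\|x_\emptyset[p]-x_0[p]\|\ge\gamma/2\},\qquad O=O_1\cup\dots\cup O_n .
\]
The set $G$ does not depend on the image. On both $G\setminus O$ and $O\setminus G$ we have $\|x[p]-x_\emptyset[p]\|\ge\gamma/2$, so the windows cover both sets.

We claim that $G$ is empty. Otherwise, take a cover of $G$ by the smallest possible number $J\ge1$ of axis-parallel squares of side $2r$. In a given image, let $j$ be the number of objects within distance $2r$ of $G$. Each of the other $n-j$ objects lies in $O\setminus G$ and so meets a window. That window misses $G$, and by (2) it meets no other object. Hence at most $j$ windows meet $G$, and they cover $G\setminus O$. The set $G\cap O$ is covered by $j$ further squares of side $2r$, one for each nearby object. So $J\le2j$ in every image.

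On the other hand, each of the $j$ nearby objects meets one of the $J$ squares of side $6r$ concentric with the cover. By (3), the average of $j$ is less than $J/2$. This contradiction proves the claim.

Since $G$ is empty, the $n$ windows cover all $n$ objects. No window meets two objects, so there is a permutation $\pi$ such that the window of $z_{\pi(i)}$ contains $O_i$ and meets no other object. Thus $\|z_{\pi(i)}-u_i\|\le r-(s_o-1)/2$, which is eq.~\ref{eq:sep}. Also, $\|x[p]-x_\emptyset[p]\|$ is greater than $\gamma/2$ on $O$ and less than $\gamma/2$ elsewhere. This gives eq.~\ref{eq:mask}.

For the last statement, all locations whose RF sees only background have the same score. A unique maximiser $z_{\pi(i)}$ is therefore within $(s_\psi-1)/2$ of an object pixel. If $(s_\psi-1)/2>r$, the claim already follows from eq.~\ref{eq:sep}. Otherwise that pixel lies in the window of $z_{\pi(i)}$ and hence in $O_i$. Then $\|z_{\pi(i)}-u_i\|\le(s_\psi-1)/2+(s_o-1)/2$.
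\end{proof}

\section{Theoretical Results for Different Shapes}\label{app:shapes}

Here we verify eq.~\ref{eq:locate} for an opaque object of one colour, with measurable shape $S\subseteq[-s_o/2,s_o/2]^2$. Pixel $p$ occupies $p+[-\frac12,\frac12]^2$. Its value blends the object colour with the background in proportion to the area $A[p]$ covered by $S+u_i$.

\begin{lemma}\label{lem:shapes}
Suppose that no other object enters the rim $P_{i,e}$, and that every background pixel there differs from the object colour by at least $\gamma_0$. Then $P_{i,e}$ locates object $i$ in each of the following cases.
\begin{enumerate}
\item[(i)] $S$ is the full square, $s_o\ge2$ is an integer, $c_i+(s_o/2,s_o/2)\in\mathbb Z^2$ and $w=1$. Here $\gamma=\gamma_0$.
\item[(ii)] $S\cap\{y:\langle y,e\rangle\ge s_o/2-w\}$ contains an axis-parallel $3\times3$ square. Here $\gamma/\gamma_0$ depends only on $s_o$.
\end{enumerate}
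\end{lemma}

\begin{proof}
By symmetry take $e=e_1$, and write $v=u_i$ and $c=c_i$. A change in $A[p]$ changes the pixel by at least $\gamma_0$ times as much. It therefore suffices to bound the change in $v$ by the change in $A$ on the rim.

(i) With $p^*=c+(s_o/2,s_o/2)$, we have $A[p^*-e_2]=v_1-c_1+\frac12$ and $A[p^*-e_1]=v_2-c_2+\frac12$. Both pixels lie in the rim.

(ii) Let the $3\times3$ square have horizontal extent $[\xi,\xi+3]$. Choose a pixel boundary $X\in\mathbb Z+\frac12$ with $X-c_1\in[\xi+\frac12,\xi+\frac32)$. Then $X-v_1\in[\xi,\xi+2]$ throughout the cell, and all covered pixels with $p_1>X$ lie in the rim. Put $S_v=S\cap\{y_1>X-v_1\}$ and
\[
T_0=\sum_{p_1>X}A[p]=\operatorname{area}(S_v),\qquad
T_1=\sum_{p_1>X}(p_2-c_2)A[p]=\int_{S_v}\big(\operatorname{round}(y_2+v_2)-c_2\big)\,dy .
\]
The quantity $T_0$ depends only on $v_1$ and increases at rate at least $1$. The integrand of $T_1$ is nondecreasing in $v_2$, and its integral over a unit square inside $S_v$ increases at rate exactly $1$. So $T_1$ increases in $v_2$ at rate at least $1$. It is also $s_o(s_o/2+1)$-Lipschitz in $v_1$. Consequently
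\[
|v_1-v_1'|\le|T_0-T_0'|,\qquad|v_2-v_2'|\le|T_1-T_1'|+s_o(s_o/2+1)|v_1-v'_1| .
\]
Both $T_0$ and $T_1$ are linear in the values of $A$ on the rim, and the number and size of their coefficients are bounded in terms of $s_o$. This proves the claim.
\end{proof}

\end{document}
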